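# No Free Lunch for an Expensive Posterior: A Sharp Minibatch Threshold in the Linear Mixed Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing "no free lunch" theorems for subsampling MCMC give lower bounds on cost that are at most linear in the sample size $n$. Johndrow, Pillai and Smith noted that this leaves room for large savings when a step using $m$ data points costs $m^c$ with $c>1$, and left stronger bounds open. We prove such bounds for the variance component of a linear mixed model with a Gaussian design and $p\asymp n$ covariates. The data are drawn from the model, and the chains have no control variates or data-dependent auxiliary variables. For every $c\ge1$, a chain with stationary error at most $n^{-2c}$ costs $\Omega(n^c)$ per relaxation time, as much as reading all the data. We lose logarithmic factors only if the batch size adapts to the data. For chains whose error merely tends to zero, there is a sharp threshold at batch size $d_{\rm eff}^2/p$, where $d_{\rm eff}$ is the effective number of degrees of freedom. Below it, every such chain is asymptotically frozen. Above it, we find the optimal mean squared jump and an explicit algorithm that approaches it.

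## 1. Introduction

Subsampling MCMC replaces the dataset by a minibatch at each step, in the hope that cheaper steps will make up for slower mixing. Johndrow, Pillai and Smith [10] argue that this hope is often disappointed. With minibatches of $m$ out of $n$ points, the relaxation time should be at least about $n/m$, so the total cost stays near $n$.

They also identify a setting in which that relaxation time would be good news. When the likelihood involves a linear solve, a step using $m$ points may cost $m^c$ for some $c>1$. A relaxation time of $n/m$ would then reduce the total cost from $n^c$ to $n$. They suggest this as a direction for research, and leave open whether a stronger lower bound holds [10, Sections 1.3 and 6.2].

We answer this question for a standard posterior of that type: the variance component $\theta$ in the model
$$y\sim N(0,\ \mathrm{Id}+\theta XX^\top/p),$$
where $X$ is an $n\times p$ Gaussian design with $p\asymp n$. This is the basic model of heritability estimation, and is also Gaussian process regression with a linear kernel. We draw the data from the model, and consider chains that know only their current state and the rows they read during the current step. Informally, we show the following.

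1. **The linear bound improves to $n^c$.** For every $c$, an exact or polynomially accurate chain pays as much per relaxation time as a chain that reads everything, up to logarithms (Theorem 1). An exact chain with batches of size $n^{0.99}$ has a superpolynomial relaxation time.
2. **There is a critical batch size.** It equals $d_{\rm eff}^2/p$, which is a constant fraction of $n$. Below it, a chain whose error tends to zero moves by a vanishing fraction of the posterior width in each step (Theorem 2).
3. **The critical size is sharp.** If the batch fraction exceeds the critical one throughout the support of the prior, an explicit chain is asymptotically accurate and decorrelates in $O(1)$ steps. Its mean squared jump comes arbitrarily close to our bound, constant included (Theorem 5).

Small batches do not fail for lack of information. Each row carries a constant amount of information about $\theta$, and the additive statistic $|y|^2/n-1$ estimates $\theta$ at rate $\sqrt n$.

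### 1.1. Closely Related Work

The main theorem of [10] states a cost bound of order $n/\log n$. Its companion [14] gives a linear bound for stochastic gradient Langevin dynamics. The authors of [14] remark that all lower bounds known to them are only linear, and so say little about expensive models.

Our bounds are superlinear and need no warm start or geometric ergodicity assumption. Our class of algorithms is narrower than that of [10], because it excludes control variates. Theorem 3 relaxes this restriction in part: a nearly quadratic barrier survives arbitrary preprocessing of the design. We use no theorem from [10] or [14].

### 1.2. An Illustrative Calculation: What Can a Minibatch See?

Draw $\theta$ from the prior and the data $Z$ from the model. Let an exact chain move from $\theta$ to $\theta+\Delta$ after reading a uniformly chosen set $S$ of $m$ rows. For any square-integrable statistic $T$, stationarity gives $\mathbb E(\theta+\Delta-T)^2=\mathbb E(\theta-T)^2$. Expanding and applying Cauchy–Schwarz,
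$$\mathbb E\Delta^2\le 4\,\mathbb E\big[\mathbb E(T-\theta\mid\theta,S,Z_S)^2\big].$$
For a Gaussian mean, with $T$ the sample average, the right side is $4m/n^2$. This recovers the relaxation time $n/m$.

The mixed model has much better test statistics. Roughly speaking, its score is a sum of components indexed by $k\ge0$. The $k$th component is built from groups of $k+1$ rows, and for large $k$ its variance is about $nk^2\alpha_*^k$, for a certain $\alpha_*<1$. A batch of $\alpha n$ rows contains a fraction $\alpha^{k+1}$ of these groups. Recovering the whole score with bounded noise therefore requires $\sum_k k^2(\alpha_*/\alpha)^k<\infty$. The proofs turn this heuristic into a bound for arbitrary chains.

### 1.3. Literature Review

For likelihoods that factor over observations, [19] bounds the batch size of exact minibatch Metropolis–Hastings, and [15] constructs fast exact samplers with control variates. The oracle results of [3, 4] assume that a stochastic gradient is given. In our model, the difficulty is to form one.

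Minibatch gradients for Gaussian processes are known to be biased; [5] analyzes their use in optimization. Methods that avoid the bias use the full data [7] or keep additional matrices between steps [18]. Spectral subsampling [17] first passes to a likelihood that factors.

Several of our ingredients come from elsewhere. Sums over paths of distinct observations appear in higher-order influence functions [16] and in Kong and Valiant's work on variance estimation [11]. The orthogonal polynomials below are those studied for Wishart matrices in [12]. Our algorithm adjusts its injected noise as in stochastic gradient Fisher scoring [1]. Its gradient uses the equivalence between sketching and a change of ridge parameter, developed to first order, including negative ridges, by LeJeune et al. [13]. We need this equivalence at the scale of the score's fluctuations, and prove the version we use. To our knowledge, the lower bounds and the threshold for MCMC are new.

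### 1.4. Paper Guide

Section 2 sets notation. Section 3 states the lower bounds, Section 4 gives the matching algorithm, and Section 5 discusses what is not covered. Appendices A and B contain preliminary estimates. Appendices C and D prove the theorems.

## 2. Notation and Setting

### 2.1. The Mixed Model

Let $p=p(n)$ satisfy $n/p\to\gamma\in(0,\infty)$. The prior $\pi_0$ has a continuous positive density on $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. The rows $x_i$ of $X$ are independent $N(0,\mathrm{Id}_p)$ vectors, independent of $\theta\sim\pi_0$. Put
$$K=XX^\top/p,\qquad \Sigma_t=\mathrm{Id}+tK,\qquad y\mid(\theta,X)\sim N(0,\Sigma_\theta).$$
The data $Z$ have rows $Z_i=(x_i,y_i)$. We write $\ell(t)$ for the log-likelihood and $\Pi_Z$ for the posterior. A subscript $S\subset[n]$ denotes the corresponding rows, or the principal submatrix of a square matrix.

Let $\nu_\gamma$ be the Marchenko–Pastur law, the limiting spectral distribution of $K$. It has a density on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, and an atom at zero if $\gamma>1$. The Fisher information per row is
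$$\mathcal I(t)=\frac12\int\frac{x^2}{(1+tx)^2}\,\nu_\gamma(dx).$$
Define $s=s(t)\in(0,\min(1,1/\gamma))$ and the *critical fraction* $\alpha_*$ by
$$t=\frac{s}{(1-s)(1-\gamma s)},\qquad \alpha_*(t)=\gamma s(t)^2 .$$
Both are smooth and increasing in $t$, and $\alpha_*<s<1$.

The effective number of degrees of freedom is $d_{\rm eff}=\operatorname{tr}(tK\Sigma_t^{-1})$. Equation (A.2) below gives $d_{\rm eff}/n\to s$, so $\alpha_*n\sim d_{\rm eff}^2/p$. For example, if $n=p$ and $t=2$, the critical batch size is $n/4$.

For $\alpha_*(t)<\alpha\le1$, define
$$\kappa(t)=\frac{\alpha-s(t)}{1-s(t)},\qquad \varphi_{\alpha,t}(x)=\frac{x+\kappa'(t)}{(\kappa(t)+tx)^2},$$
$$\mathcal J_\alpha(t)=\frac\alpha2\int(1+tx)^2\varphi_{\alpha,t}(x)^2\,\nu_{\alpha\gamma}(dx).$$
For $\alpha\le\alpha_*(t)$, set $\mathcal J_\alpha(t)=\infty$. Note that $\mathcal J_1=\mathcal I$. By Lemma A.1, $1/\mathcal J_\alpha\asymp(\alpha-\alpha_*)^3$ as $\alpha\downarrow\alpha_*$.

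### 2.2. Using Data

**Definition.** A *subsampling chain* is a family of kernels $P_z$ on $\Theta$ with the following implementation. Each step draws fresh randomness $U$, independent of the data, and reads rows one at a time. The next index, the decision to stop, and the new state are measurable functions of the current state, $U$, and the rows read so far in that step.

We write $\tau\ge1$ for the number of distinct rows read in a step. The batch size is *oblivious* if $\tau$ depends only on the current state and $U$. Fixed and Poisson batch sizes are of this kind. We place no limit on computation within a step.

Let $\mu_z$ be a stationary law of $P_z$, measurable in $z$. The *error* of the chain is
$$\varepsilon=\mathbb E\|\mu_Z-\Pi_Z\|_{\rm TV},$$
and the chain is *exact* if $\varepsilon=0$. Given $Z$, let $\theta_0,\theta_1,\dots$ be the chain started from $\mu_Z$. Expectations in the theorems are over $Z$ and this stationary chain.

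**Remark.** The state may include an auxiliary variable $v$ if the target is $\Pi_Z(d\theta)\rho(dv\mid\theta)$, where $\rho$ does not depend on the data. The error is then measured on the joint space. The proofs of the lower bounds apply with $v$ treated as part of $U$.

### 2.3. Convergence Rates and Cost

The spectral gap is
$$\lambda_Z=\inf_\psi\frac{\mathbb E[(\psi(\theta_1)-\psi(\theta_0))^2\mid Z]}{2\operatorname{var}_{\mu_Z}(\psi)}\le 2,$$
with the convention $\lambda_Z=1$ if $\mu_Z$ is a point mass. The relaxation time is $1/\lambda_Z$. For a reversible chain, $2/\lambda_Z-1$ is the worst-case normalized asymptotic variance of an ergodic average. In the spirit of [10], we define
$$\mathrm{Cost}_c=\mathbb E[\tau^c]/\lambda_Z .$$
Reading all rows and drawing from $\Pi_Z$ has $\mathrm{Cost}_c=n^c$.

Constants may depend on the model and on the fixed parameters of a statement. In the lower bounds they never depend on $n$ or on the chain.

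## 3. Main Theorems

### 3.1. No Free Lunch for Any Exponent

**Theorem 1.** *Fix $c\ge1$ and $\delta>0$. There are constants $B,C$ such that, for all large $n$, every subsampling chain satisfies*
$$\lambda_Z\le C\Big\{(\log n)^B\,\mathbb E\big[(\tau/n)^c\big]+\sqrt\varepsilon\Big\}$$
*with probability at least $1-\delta$. If the batch size is oblivious, one may take $B=0$.*

Since $\tau\ge1$, a chain with $\varepsilon\le n^{-2c}$ satisfies
$$\mathrm{Cost}_c\ge \frac{n^c}{2C(\log n)^B}$$
with probability at least $1-\delta$. The exponent is optimal. As $c$ is arbitrary, exact chains with $\tau\le n^{1-\zeta}$ for a fixed $\zeta>0$ have $n^A\lambda_Z\to0$ in probability for every $A$.

### 3.2. The Critical Batch Size

**Theorem 2.** *Fix $\alpha\in(0,1]$, and consider subsampling chains with $\tau\le\alpha n$ and $\varepsilon\to0$. For every $R<\infty$ and every continuous $w\ge0$ on $\Theta$,*
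$$\limsup_{n\to\infty}\mathbb E\Big[w(\theta_0)\min\{n(\theta_1-\theta_0)^2,R^2\}\Big]\le4\int\frac{w(t)}{\mathcal J_\alpha(t)}\,\pi_0(dt).\tag{1}$$
*In particular, $\sqrt n(\theta_1-\theta_0)\mathbf 1\{\alpha\le\alpha_*(\theta_0)\}\to0$ in probability. If $\alpha\le\alpha_*(\theta_-)$, then $\lambda_Z\to0$ in probability.*

### 3.3. Free Designs and Biased Gradients

One could preprocess the design, for example by diagonalizing $K$ or computing sampling weights. The next result allows any such preprocessing at no charge.

**Theorem 3.** *Suppose that the chain knows $X$, and at each step reads the responses in a set of size $\tau\ge1$ determined by its state, $U$ and $X$. Then the inequality of Theorem 1 holds with $c=2$, for some $B$ and $C$.*

Thus for $c\ge2$, exact chains of this kind still cost $n^2$ up to logarithms.

The obstruction also applies directly to stochastic gradients, where it tolerates a small constant relative bias.

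**Proposition 4.** *Fix $c\ge1$ and condition on any value of $\theta$. There is $\zeta>0$ such that the following holds for large $n$. Let $S$ be a uniform subset of size $m\ge1$, and let $D_S$ be a square-integrable function of $(S,Z_S)$. If*
$$\mathbb E\big[(\mathbb E[D_S\mid Z]-\ell'(\theta))^2\big]\le\zeta^2n,$$
*then $\operatorname{var}(D_S)\ge\zeta n(n/m)^c$.*

## 4. Example: A Minibatch Algorithm That Meets the Bound

Fix $\alpha\in(\alpha_*(\theta_+),1]$. By Lemma A.1, $\kappa(t)+tx\ge4\delta_0$ on $\Theta\times\operatorname{supp}\nu_{\alpha\gamma}$ for some $\delta_0>0$. Choose a smooth function $\chi\ge\delta_0$ with $\chi(v)=v$ for $v\ge2\delta_0$, and put
$$\tilde\varphi_t(x)=\frac{x+\kappa'(t)}{\chi(\kappa(t)+tx)^2}.$$
This agrees with $\varphi_{\alpha,t}$ on the limiting spectrum. It and its derivatives in $t$ are bounded on $\Theta\times[0,\infty)$.

Choose a continuous step size $h$ with $0<h<2\mathcal I/\mathcal J_\alpha$, and set $\sigma^2=h(2\mathcal I-h\mathcal J_\alpha)/\mathcal I^2$.

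**Algorithm 1** (one step from $t$).

1. Draw a uniform set $S$ of $\lfloor\alpha n\rfloor$ rows, and draw $\xi\sim N(0,1)$.
2. Compute $D_S(t)=\frac12\operatorname{tr}\big[\tilde\varphi_t(K_S)(y_Sy_S^\top-\mathrm{Id}-tK_S)\big]$.
3. Return the point of $\Theta$ nearest to $\displaystyle t+\frac{h(t)D_S(t)}{n\mathcal I(t)}+\frac{\sigma(t)\xi}{\sqrt n}$.

The weights in $D_S$ come from replacing the noise variance $1$ by $\kappa(t)$. For $\alpha_*<\alpha<s$, this substitute is negative.

**Theorem 5.** *With these choices, Algorithm 1 has a unique stationary law, and $\varepsilon\to0$. Let $\hat\theta$ be the posterior median. For each fixed $j$, consider the conditional law given $Z$ of $(\sqrt n(\theta_i-\hat\theta))_{0\le i\le j}$. It is within $o_P(1)$ in total variation of a stationary Gaussian AR(1) sequence with variance $1/\mathcal I(\theta)$ and lag-one correlation $1-h(\theta)$.*

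For this chain, the expectation in (1) tends to $2\int (wh/\mathcal I)\,d\pi_0$ as $n\to\infty$ and then $R\to\infty$. Letting $h$ approach $2\mathcal I/\mathcal J_\alpha$ shows that (1) is sharp for $\alpha>\alpha_*(\theta_+)$.

## 5. Discussion

### 5.1. Non-Examples: Control Variates and Data Augmentation

Some restriction on control variates is necessary, since $(X^\top X,X^\top y)$ determines the posterior. We have not determined which smaller summaries of the responses remove the threshold.

Our theorems also exclude chains that store the $p$ random effects, given which the likelihood factors over rows. The same is true of pseudo-marginal chains that keep a likelihood estimate in their state.

### 5.2. Nonreversible Chains

None of the theorems assumes reversibility. For a nonreversible chain, however, small jumps and a small $\lambda_Z$ need not imply a comparably large asymptotic variance. As in [10], reading the cost as a cost per effective sample requires reversibility.

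### 5.3. Accuracy

Theorem 1 gives no bound on the gap below the level $\sqrt\varepsilon$, and Algorithm 1 is only asymptotically exact. We leave open the best dependence on $\varepsilon$, and the critical batch size for chains that must be exact at every $n$.

## References

[1] S. Ahn, A. Korattikara and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

[2] Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[3] N. Chatterji, P. Bartlett and P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli* 28, 2022.

[4] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[5] H. Chen, L. Zheng, R. Al Kontar and G. Raskutti. Gaussian process inference using mini-batch stochastic gradient descent: convergence guarantees and empirical benefits. arXiv:2111.10461.

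[6] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[7] M. Filippone and R. Engler. Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE). arXiv:1501.05427.

[8] A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5, 2000.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] J. Johndrow, N. Pillai and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.

[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[12] T. Kusalik, J. Mingo and R. Speicher. Orthogonal polynomials and fluctuations of random matrices. *J. Reine Angew. Math.* 604, 2007.

[13] D. LeJeune, P. Patil, H. Javadi, R. Baraniuk and R. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

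[14] N. Pillai, A. Smith and A. Zaman. No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952.

[15] E. Prado, C. Nemeth and C. Sherlock. Metropolis–Hastings with scalable subsampling. arXiv:2407.19602.

[16] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[17] R. Salomone, M. Quiroz, R. Kohn, M. Villani and M.-N. Tran. Spectral subsampling MCMC for stationary time series. *ICML*, 2020.

[18] N. Shoham and H. Avron. Unbiased stochastic optimization for Gaussian processes on finite dimensional RKHS. arXiv:2508.20588.

[19] R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*, 2020.

## Appendix A. Orthogonal Polynomials and Path Matrices

We write $\|\cdot\|_r$, $\|\cdot\|_F$ and $\|\cdot\|$ for the $L^r$, Frobenius and operator norms. We say that $V_n\to0$ *rapidly* if $\mathbb P(|V_n|>\delta)=O(n^{-A})$ for all $\delta,A>0$. We use three standard facts.

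- **(F1)** A polynomial $V$ of degree $d$ in Gaussian variables satisfies $\|V\|_r\le(r-1)^{d/2}\|V\|_2$ for $r\ge2$ [9, Chapter 5].
- **(F2)** The norm $\|K\|$ is bounded in every $L^r$. If $|S|/p\to\gamma'>0$ and $\psi_t(x)$ is continuous on $\Theta\times[0,\infty)$, then $\sup_t\big||S|^{-1}\operatorname{tr}\psi_t(K_S)-\int\psi_t\,d\nu_{\gamma'}\big|\to0$ rapidly. This is the Marchenko–Pastur theorem combined with Gaussian concentration [2, 6, 8].
- **(F3)** If $y\sim N(0,\Sigma)$ and $M,M'$ are symmetric, then $\operatorname{cov}(y^\top My,y^\top M'y)=2\operatorname{tr}(M\Sigma M'\Sigma)$.

### A.1. Expanding the Score

The monic orthogonal polynomials of $\nu_\gamma$ are
$$q^\gamma_0=1,\qquad q^\gamma_1=x-1,\qquad q^\gamma_{k+1}=(x-1-\gamma)q^\gamma_k-\gamma q^\gamma_{k-1},$$
and $\int(q_k^\gamma)^2d\nu_\gamma=\gamma^k$ [12]. Define
$$b_k(t)=-\frac{d}{dt}\big[(1-s)(-s)^k\big]=(-1)^{k+1}s'\,s^{k-1}\big(k-(k+1)s\big).$$
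Then $b_0>0$, and $b_k$ has no zero on $\Theta$ once $k/(k+1)>s(\theta_+)$. Moreover,
$$b_k^2\gamma^k\asymp k^2\alpha_*^k\qquad(k\to\infty).\tag{A.1}$$

**Lemma A.1.** *If $\alpha_*(t)<\alpha\le1$, then $\kappa+tx>0$ on the support of $\nu_{\alpha\gamma}$, and*
$$\varphi_{\alpha,t}=\sum_{k\ge0}b_k(t)\alpha^{-k-1}q_k^{\alpha\gamma}\quad\text{in }L^2(\nu_{\alpha\gamma}).$$
*Also, $\mathcal J_\alpha(t)\asymp(\alpha-\alpha_*(t))^{-3}$ as $\alpha\downarrow\alpha_*(t)$.*

*Proof.* Put $\gamma'=\alpha\gamma$ and $u=-s/\alpha$. Since $\gamma'u^2=\alpha_*/\alpha<1$, the series $\sum u^kq_k^{\gamma'}$ converges in $L^2(\nu_{\gamma'})$. The recurrence gives
$$\{(1+u)(1+\gamma'u)-ux\}\sum_{k\ge0}u^kq_k^{\gamma'}(x)=1+\gamma'u=1-\gamma s.$$
The factor in braces equals $\alpha^{-1}(1-s)(1-\gamma s)(\kappa+tx)$. It is at least $(1-\sqrt{\gamma'}|u|)^2>0$ for $x\ge(1-\sqrt{\gamma'})^2$. If there is an atom at zero, then $\alpha>1/\gamma>s$, so $\kappa>0$. This proves positivity, and gives
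$$\frac1{\kappa+tx}=\sum_{k\ge0}(1-s)(-s)^k\alpha^{-k-1}q_k^{\alpha\gamma}(x).\tag{A.2}$$
The convergence is geometric, locally uniformly in $t$, so we may apply $-\partial_t$ term by term. This gives the expansion. Finally, $1\le1+tx\le C$ on the support, so $\mathcal J_\alpha\asymp\sum_kb_k^2(\gamma/\alpha)^k$. Now use (A.1). ∎

We write $f_t(x)=\varphi_{1,t}(x)=x/(1+tx)^2$.

### A.2. Path Matrices

Let $W_l=x_lx_l^\top-\mathrm{Id}_p$. For $S\subset[n]$, let $\Gamma^S_0$ be the identity on $S$. For $k\ge1$, let $\Gamma_k^S$ be the symmetric matrix with zero diagonal and entries
$$\Gamma_k^S(i,j)=p^{-k}\sum x_i^\top W_{l_1}\cdots W_{l_{k-1}}x_j .$$
The sum is over $l_1,\dots,l_{k-1}$ such that $i,l_1,\dots,l_{k-1},j$ are distinct elements of $S$. Put $\Gamma_k=\Gamma_k^{[n]}$. Matrices indexed by $S$ are padded with zeros when needed.

**Lemma A.2.** *Fix $k$.*

(a) *For fixed $S$, $\mathbb E[(\Gamma_k)_S\mid X_S]=\Gamma_k^S$.*

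(b) *If $S$ is uniform of size $m$, then $\mathbb E[\Gamma_k^S\mid X]=\Gamma_k\prod_{j=0}^k\frac{m-j}{n-j}$.*

(c) *For $k\ge1$, $\mathbb E\,\Gamma_k^S(i,j)^2\le C|S|^{k-1}p^{-k}$. For $k\ge0$, $\mathbb E\|\Gamma_k^S\|_F^2\le C|S|^{k+1}p^{-k}$.*

(d) *If $|S|\asymp n$, then $\|\Gamma_k^S-q_k^{|S|/p}(K_S)\|_F$ is bounded in every $L^r$.*

*Proof.* Part (a) holds because $\mathbb EW_l=0$. Part (b) holds because each term involves $k+1$ distinct indices.

For fixed vectors $v,v'$,
$$\mathbb E|W_lv|^2=(p+1)|v|^2,\qquad\mathbb E(v^\top W_lv')^2\le2|v|^2|v'|^2.\tag{A.3}$$
Each summand of $\Gamma_k^S(i,j)$ therefore has second moment $p(p+1)^{k-1}$. Summands with different sets $\{l_1,\dots,l_{k-1}\}$ are orthogonal, and each set occurs at most $(k-1)!$ times. This proves (c).

For (d), we may take $S=[n]$. Put $\gamma_n=n/p$, and call a matrix *negligible* if its expected squared Frobenius norm is $O(1)$. The case $k=0$ is trivial, and $\Gamma_1-(K-\mathrm{Id})=\operatorname{diag}(1-|x_i|^2/p)$ is negligible. We claim that for $k\ge1$,
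$$K\Gamma_k=\Gamma_{k+1}+(1+\gamma_n)\Gamma_k+\gamma_n\Gamma_{k-1}+\text{negligible}.\tag{A.4}$$
Write $l_k=j$. Then
$$(K\Gamma_k)(i,j)=p^{-k-1}\sum x_i^\top(x_lx_l^\top)W_{l_1}\cdots W_{l_{k-1}}x_j,$$
where $l,l_1,\dots,l_k$ are distinct. The terms with $l=i$ sum to $(|x_i|^2/p)\Gamma_k(i,j)$. In the others, substitute $x_lx_l^\top=W_l+\mathrm{Id}$.

- If $i\notin\{l_1,\dots,l_k\}$, the $W_l$ part gives $\Gamma_{k+1}(i,j)$. The $\mathrm{Id}$ part gives $\frac{n-k-1}{p}\Gamma_k(i,j)$.
- If $i=l_1$, the $\mathrm{Id}$ part gives $\frac{n-k}{p}\cdot\frac{|x_i|^2-\mathbf 1\{k\ge2\}}{p}\,\Gamma_{k-1}(i,j)$.

We have $\||x_i|^2/p-1\|_4=O(n^{-1/2})$. By (c) and (F1), the terms listed so far equal the main terms of (A.4), up to a negligible matrix.

What remains is a bounded linear combination of sums of two forms:
$$p^{-u-v-2}\sum x_i^\top VW_iV'x_j\quad(i\ne j),\qquad p^{-u-1}\sum x_i^\top Vx_i\quad(i=j).$$
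Here $V$ and $V'$ are products of $u\ge1$ and $v\ge0$ matrices $W_l$. The sums run over their indices, which are distinct and differ from $i,j$. By (A.3),
$$\mathbb E[(x_i^\top Vx_i)^2\mid x_i]\le2(p+1)^{u-1}|x_i|^4 .$$
Also $x_i^\top VW_iV'x_j=(x_i^\top Vx_i)(x_i^\top V'x_j)-x_i^\top VV'x_j$, and the two bracketed factors are independent given $x_i$. The summands of the two forms thus have second moments $O(p^{u+v+2})$ and $O(p^{u+1})$. By orthogonality as in (c), the first form has second moment $O(n^{-2})$ and the second has $O(n^{-1})$. Summing over entries proves (A.4).

By (F1), each negligible matrix above has Frobenius norm bounded in every $L^r$. Part (d) follows by induction, comparing (A.4) with the recurrence for $q_k^{\gamma_n}$ and using the moments of $\|K\|$. ∎

## Appendix B. Quadratic Scores

Let $(M_t)_{t\in\Theta}$ be symmetric $n\times n$ matrices, twice continuously differentiable in $t$. They may depend on $X$ and on a random set $S$ independent of $(\theta,Z)$. For a continuous function $a$, call the family *regular with slope $a$* if:

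- $\sup_t\big\|\|\partial_t^jM_t\|_F\big\|_r=O(\sqrt n)$ for $j=0,1,2$ and every $r$;
- $\sup_t|\operatorname{tr}(M_tK)/(2n)-a(t)|\to0$ rapidly.

Its *score* is $G_t=\frac12\operatorname{tr}[M_t(yy^\top-\Sigma_t)]$. We use three such families.

1. **The likelihood.** The family $M_t=f_t(K)$ has score $\ell'(t)$. Its slope is $\frac12\int xf_t\,d\nu_\gamma=\mathcal I(t)$.
2. **The minibatch gradient.** The family $M_t=\tilde\varphi_t(K_S)$ has score $D_S(t)$. Since $x=q_0+q_1$, Lemma A.1 shows that its slope is $\frac\alpha2\int x\varphi_{\alpha,t}\,d\nu_{\alpha\gamma}=\frac12(b_0+\gamma b_1)$. This does not depend on $\alpha$, so it equals $\mathcal I(t)$.
3. **Test scores.** For smooth $g_0,\dots,g_L$ on $\Theta$, let $\Gamma(t)=\sum_kg_k(t)\Gamma_k$ and $M_t=\Sigma_t^{-1}\Gamma(t)\Sigma_t^{-1}$. Then $\operatorname{tr}(M_tK)=\operatorname{tr}(\Gamma(t)f_t(K))$, and the slope is
$$a(t)=\tfrac12\sum_{k\le L}g_k(t)b_k(t)\gamma^k.\tag{B.1}$$

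Regularity of the first two families follows from (F2). For the third, the moment bounds follow from Lemma A.2(c) and (F1). To get its slope, replace $\Gamma_k$ by $q_k^{n/p}(K)$. By Lemma A.2(d), this changes the normalized trace by $O(n^{-1/2})$ in every $L^r$, uniformly in $t$. Then apply (F2) and Lemma A.1.

**Lemma B.1.** *For a regular family, $\|G_\theta\|_r=O(\sqrt n)$ for every $r$, and*
$$G_t=G_\theta-n(t-\theta)(a(t)+\eta_t),\qquad t\in\Theta.$$
*The variable $\eta=\sup_t|\eta_t|$ is bounded in every $L^r$ and tends to zero rapidly. These statements hold conditionally on $\theta$, uniformly in its value.*

*Proof.* Let $N_t=\frac12\operatorname{tr}[M_t(yy^\top-\Sigma_\theta)]$. Then $N_\theta=G_\theta$ and
$$G_t=N_t-\tfrac12(t-\theta)\operatorname{tr}(M_tK).$$
Given $(\theta,X,S)$, each $\partial_t^jN_t$ is a centred Gaussian quadratic form. By (F1)–(F3), $\|\partial_t^jN_t\|_r=O(\sqrt n)$ for $j\le2$. Since
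$$\sup_t|\partial_tN_t|\le C\int_\Theta(|\partial_tN_t|+|\partial^2_tN_t|)\,dt,$$
the supremum is also $O(\sqrt n)$ in $L^r$. So $N_t-N_\theta$ contributes $O(n^{-1/2})$ in $L^r$ to $\eta$.

The other contribution is $\sup_t|\operatorname{tr}(M_tK)/(2n)-a(t)|$, which tends to zero rapidly. Its moments are bounded by the same integral inequality, together with $|\operatorname{tr}(\partial_t^jM_tK)|\le\sqrt n\|K\|\|\partial_t^jM_t\|_F$. ∎

**Lemma B.2** (Bernstein–von Mises). *Let $\Lambda=\ell'(\theta)/\sqrt n$. If $t\sim\Pi_Z$, the law of $\sqrt n(t-\theta)$ given $(\theta,Z)$ is within $o_P(1)$ in total variation of $N(\Lambda/\mathcal I(\theta),1/\mathcal I(\theta))$.*

*Proof.* By Lemma B.1, $\Lambda=O_P(1)$ and
$$\ell(\theta+u/\sqrt n)-\ell(\theta)=u\Lambda-\int_0^uv\,\{\mathcal I(\theta+v/\sqrt n)+o_P(1)\}\,dv,$$
with a uniform error term. With probability tending to one, this is at most $u\Lambda-u^2\min_\Theta\mathcal I/4$ for all admissible $u$. The prior density is continuous and positive, and $\theta$ is almost surely interior. Dominated convergence gives the claim. ∎

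## Appendix C. Proofs of the Lower Bounds

Given $Z$, the generating parameter $\theta$ has law $\Pi_Z$. Start the chain there, and call the next state $\theta'$. Since $\|\Pi_ZP_Z-\Pi_Z\|_{\rm TV}\le2\|\Pi_Z-\mu_Z\|_{\rm TV}$,
$$\|\mathcal L(\theta',Z)-\mathcal L(\theta,Z)\|_{\rm TV}\le2\varepsilon.\tag{C.1}$$
Starting from $\mu_Z$ instead changes the expectation of any $[0,1]$-valued function of the step by at most $\varepsilon$. It therefore suffices to study $(\theta,\theta')$.

### C.1. A General Bound on Jumps

**Lemma C.1.** *Let $G$ be a test score whose slope $a$ is positive on $\Theta$. Fix $\delta,R>0$ and $A\ge1$. Suppose that $\theta'\in\Theta$ satisfies (C.1), and that $\theta,\theta'$ are measurable with respect to a $\sigma$-field $\mathcal F$. Put $Y=\mathbb E[G_\theta\mid\mathcal F]$. Then*
$$\mathbb E\big[a(\theta)\min\{n(\theta'-\theta)^2,R^2\}\big]\le(4+\delta)\,\mathbb E\Big[\frac{Y^2}{na(\theta)}\Big]+C(\sqrt\varepsilon+n^{-A}),$$
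*where $C$ does not depend on $n,\varepsilon,\theta'$ or $\mathcal F$.*

*Proof.* By increasing $\varepsilon$, assume $\varepsilon\ge n^{-2A}$. By increasing $C$, assume that $\varepsilon$ is small and $n$ is large. Then $R_1=\varepsilon^{-1/(16A)}$ satisfies $R\le R_1\le n^{1/8}$. Define the censored jump
$$\Delta=(\theta'-\theta)\mathbf 1\{\sqrt n|\theta'-\theta|\le R_1\}.$$

Let $T=|y|^2/n-1$. We may write $y=\sqrt{\theta/p}\,X\beta+e$ with $\beta,e$ standard Gaussian. Given $\theta$, the statistic $T$ is then a Gaussian polynomial with mean $\theta$ and variance $O(1/n)$. By (F1), $\sqrt n(T-\theta)$ is bounded in every $L^r$. Together with (C.1), this gives
$$\mathbb P(\sqrt n|\theta'-\theta|>R_1)\le2\,\mathbb P(\sqrt n|T-\theta|>R_1/2)+2\varepsilon\le C\varepsilon.\tag{C.2}$$
Hence the laws of $(\theta+\Delta,Z)$ and $(\theta,Z)$ are within $C\varepsilon$ in total variation.

Let $\bar T$ be the point of $\Theta$ nearest to $T$, and put $F(t)=\int_{\bar T}^tG_v\,dv$. This is a function of $(t,Z)$. By Lemma B.1, both $F(\theta)$ and $F(\theta+\Delta)$ have $L^4$ norm at most $CR_1^2$. A maximal coupling and Hölder's inequality give
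$$|\mathbb EF(\theta+\Delta)-\mathbb EF(\theta)|\le CR_1^2\varepsilon^{3/4}\le C\sqrt\varepsilon.\tag{C.3}$$

Fix $\delta'\in(0,1)$. Since $|\Delta|\le n^{-3/8}$, we have $a(v)\ge(1-\delta'/2)a(\theta)$ between $\theta$ and $\theta+\Delta$. Integrating the expansion of Lemma B.1,
$$F(\theta+\Delta)-F(\theta)\le\Delta G_\theta-\tfrac{1-\delta'}2a(\theta)n\Delta^2+R_1^2\,\eta\,\mathbf 1\{\eta>\tfrac{\delta'}2\min a\}.$$
The last term has expectation $O(n^{-A})$. Also $\mathbb E[\Delta G_\theta]=\mathbb E[\Delta Y]$, and
$$\Delta Y\le\tfrac{1-\delta'}4a(\theta)n\Delta^2+\frac{Y^2}{(1-\delta')na(\theta)}.$$
Combining these with (C.3),
$$\mathbb E[a(\theta)n\Delta^2]\le\frac4{(1-\delta')^2}\,\mathbb E\Big[\frac{Y^2}{na(\theta)}\Big]+C\sqrt\varepsilon.$$
Take $\delta'$ small, and use (C.2) to account for the censored jumps. ∎

### C.2. What a Batch Knows About a Test Score

Write $\Sigma=\Sigma_\theta$, $\Gamma=\Gamma(\theta)$ and $\Gamma^S=\sum_kg_k(\theta)\Gamma_k^S$. Given $(\theta,X)$, the variable $G_\theta$ is the score at $r=0$ of the family $N(0,\Sigma+r\Gamma)$. Conditioning a score on $y_S$ gives the score of the marginal family, so
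$$\mathbb E[G_\theta\mid\theta,X,y_S]=\tfrac12\operatorname{tr}\big[\Sigma_S^{-1}(\Gamma)_S\Sigma_S^{-1}(y_Sy_S^\top-\Sigma_S)\big].\tag{C.4}$$
Here $\Sigma_S^{-1}$ is the inverse of the submatrix. The covariates outside $S$ are independent of $(\theta,Z_S)$. Lemma A.2(a) therefore gives
$$Y_S:=\mathbb E[G_\theta\mid\theta,Z_S]=\tfrac12\operatorname{tr}\big[\Sigma_S^{-1}\Gamma^S\Sigma_S^{-1}(y_Sy_S^\top-\Sigma_S)\big].$$
By (F3) and $\Sigma_S\succeq\mathrm{Id}$,
$$\mathbb E[Y_S^2\mid\theta,X]=\tfrac12\operatorname{tr}\big[(\Sigma_S^{-1}\Gamma^S)^2\big]\le\tfrac12\|\Gamma^S\|_F^2.\tag{C.5}$$

Next we deal with adaptive reading. Extend the reading order to a permutation $\iota$ by listing the unread rows in increasing order. Let $Z^\iota$ be the reordered data. Given $(\theta,U)$, let $\tilde\iota(z)$ be the order produced when the successive reads return $z_1,z_2,\dots$. For a fixed permutation $\rho$, the events $\{\iota=\rho\}$ and $\{\tilde\iota(Z^\rho)=\rho\}$ coincide. The rows are exchangeable, so, conditionally on $(\theta,U)$,
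$$\mathbb P(Z^\iota\in E)=\sum_\rho\mathbb P(\tilde\iota(Z)=\rho,\ Z\in E)=\mathbb P(Z\in E).$$

Now $G_\theta$ is symmetric in the rows, and $\tau$ is a stopping time for $\mathcal F_j=\sigma(\theta,U,Z^\iota_1,\dots,Z^\iota_j)$. Let $Y_j$ denote $Y_{[j]}$ evaluated on $Z^\iota$. Then $(Y_j)$ is a martingale, and Lemma C.1 applies with $\mathcal F=\mathcal F_\tau$ and $Y=Y_\tau$.

### C.3. From Jumps to Gaps

**Lemma C.2.** *For each $\delta>0$ there is $C$ such that, for large $n$, with probability at least $1-\delta$,*
$$\lambda_Z\le C\big\{\mathbb E\min\{n(\theta_1-\theta_0)^2,4\}+\varepsilon\big\}.$$

*Proof.* Since $\lambda_Z\le2$, we may assume that $\varepsilon$ is small. Let $\psi(t)$ be $\sqrt n(t-\hat\theta)$ truncated to $[-1,1]$, where $\hat\theta$ is the posterior median. By Lemma B.2, there is $v_0>0$ with $\operatorname{var}_{\Pi_Z}(\psi)\ge2v_0$ with probability tending to one. By Markov's inequality for $\|\mu_Z-\Pi_Z\|_{\rm TV}$, we get $\operatorname{var}_{\mu_Z}(\psi)\ge v_0$ with probability at least $1-\delta/2$. On this event,
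$$\lambda_Z\le\mathbb E[\min\{n(\theta_1-\theta_0)^2,4\}\mid Z]/(2v_0).$$
Apply Markov's inequality again. ∎

### C.4. Proof of Theorem 1

Choose an integer $k\ge c$ with $k/(k+1)>s(\theta_+)$. Use the test score with $g_k=2/(b_k\gamma^k)$ and all other coefficients zero. Its slope is $1$. Put $V=(\tau/n)^{k+1}\le(\tau/n)^c$.

If the batch size is oblivious, (C.5) and Lemma A.2(c) give $\mathbb EY_\tau^2\le Cn\,\mathbb EV$.

In general, apply (F1) first in $y$, and then to the entries of $\Gamma_k^{[j]}$, which have degree $2k$. This gives
$$\|Y_j\|_r\le Cr^{k+1}\{n(j/n)^{k+1}\}^{1/2},\qquad r\ge2.$$
Let $\Xi=\max_{1\le j\le n}Y_j^2/\{n(j/n)^{k+1}\}$. Bounding the maximum by a sum of powers gives $\|\Xi\|_{\log n}\le C(\log n)^{2k+2}$. Since $n^{-k-1}\le V\le1$, Hölder's inequality yields
$$\mathbb EY_\tau^2/n\le\mathbb E[\Xi V]\le\|\Xi\|_{\log n}(\mathbb EV)^{1-1/\log n}\le C(\log n)^{2k+2}\,\mathbb EV.\tag{C.6}$$

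In both cases, apply Lemma C.1 with $A=c$ and $R=2$, and then Lemma C.2. The term $n^{-c}$ is absorbed because $\tau\ge1$. ∎

### C.5. Proof of Theorem 2

Let $m=\lfloor\alpha n\rfloor$. For any test score, the martingale property gives $\mathbb E[Y_\tau^2\mid\theta]\le\mathbb E[Y_m^2\mid\theta]$. For $g\in\mathbb R^{L+1}$, put $\bar g=\sum_kg_kq_k^{\alpha\gamma}$ and
$$Q_t(g)=\frac\alpha2\int\frac{\bar g(x)^2}{(1+tx)^2}\,\nu_{\alpha\gamma}(dx),\qquad a_t(g)=\frac12\sum_kg_kb_k(t)\gamma^k .$$
By (C.5), Lemma A.2(d) and (F2), $\mathbb E[Y_m^2\mid\theta=t]/n\to Q_t(g(t))$, boundedly in $t$.

Define $\mathcal J^{(L)}(t)=\max_{g\ne0}a_t(g)^2/Q_t(g)$. The form $Q_t$ is positive definite, the functional $a_t$ is nonzero, and both are smooth in $t$. So for smooth positive $w$, the maximizer normalized by $a_t(g)=w(t)$ is smooth in $t$. By (B.1), its test score has slope $w$. Applying Lemma C.1 and letting $\delta\downarrow0$ bounds the left side of (1) by
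$$4\int w/\mathcal J^{(L)}\,d\pi_0 .$$

We claim that $\mathcal J^{(L)}\uparrow\mathcal J_\alpha$. If $\alpha>\alpha_*(t)$, Lemma A.1 gives
$$a_t(g)=\frac\alpha2\int\bar g\,\varphi_{\alpha,t}\,d\nu_{\alpha\gamma}.$$
The claim then follows from Cauchy–Schwarz and the density of polynomials in $L^2(\nu_{\alpha\gamma})$. If $\alpha\le\alpha_*(t)$, take $g$ supported on the index $L$. By (A.1),
$$\mathcal J^{(L)}(t)\ge\frac{b_L^2\gamma^L}{2\alpha^{L+1}}\asymp L^2(\alpha_*/\alpha)^L\to\infty.$$

Since $1/\mathcal J^{(0)}$ is bounded, dominated convergence proves (1) for smooth positive $w$. Uniform approximation extends it to continuous $w\ge0$. For the second assertion, let $w$ decrease to the indicator of the closed set $\{\alpha_*\ge\alpha\}$. The last assertion follows from Lemma C.2. ∎

### C.6. Proofs of Theorem 3 and Proposition 4

Use the test score from Section C.4.

For Theorem 3, let $S$ be the set that is read, and take $\mathcal F=\sigma(\theta,U,X,y_S)$. Then $Y$ is given by (C.4), so
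$$\mathbb E[Y^2\mid\theta,U,X]\le C\|(\Gamma_k)_S\|_F^2\le C\tau^2\max_{i,j}\Gamma_k(i,j)^2 .$$
By Lemma A.2(c) and (F1), the variable $\Xi=n\max_{i,j}\Gamma_k(i,j)^2$ satisfies $\|\Xi\|_{\log n}\le C(\log n)^{2k}$. Arguing as in (C.6),
$$\mathbb EY^2/n\le C(\log n)^{2k}\,\mathbb E[(\tau/n)^2].$$
Lemmas C.1 and C.2 complete the proof. ∎

For Proposition 4, (F3) and regularity give $\mathbb E[G_\theta\ell'(\theta)]=\frac12\mathbb E\operatorname{tr}(M_\theta K)=n(1+o(1))$. Also $\|G_\theta\|_2\le C\sqrt n$. For small $\zeta$, the bias assumption therefore implies $\mathbb E[G_\theta D_S]\ge n/2$. On the other hand, (C.5) and Lemma A.2(c) give
$$\mathbb E[G_\theta D_S]=\operatorname{cov}(Y_S,D_S)\le C\{n(m/n)^{k+1}\operatorname{var}(D_S)\}^{1/2}.$$
Comparing the two bounds, and decreasing $\zeta$ if necessary, proves the claim. ∎

## Appendix D. Proof of Theorem 5

For fixed data, the drift of Algorithm 1 is bounded, and $\sigma$ is continuous and positive. The kernel therefore has a density component bounded below on the interior of $\Theta$. Doeblin's condition gives a unique stationary law.

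Condition on an interior value of $\theta$. It is enough to prove the limits conditionally, and then use bounded convergence. When their argument is omitted, $\mathcal I,\mathcal J_\alpha,h,\sigma,b_k$ and $\Sigma$ are evaluated at $\theta$.

**Step 1: covariances.** Let $S,S'$ be independent batches. Put
$$M=\tilde\varphi_\theta(K_S),\qquad M'=\tilde\varphi_\theta(K_{S'}),\qquad M_0=f_\theta(K),$$
and write $\langle N,N'\rangle=\operatorname{tr}(N\Sigma N'\Sigma)/(2n)$. Since $\Sigma M_0\Sigma=K$, (F2) and the slopes computed in Appendix B give, in probability,
$$\langle M,M\rangle\to\mathcal J_\alpha,\qquad\langle M,M_0\rangle\to\mathcal I,\qquad\langle M_0,M_0\rangle\to\mathcal I.$$
We claim that also $\langle M,M'\rangle\to\mathcal I$.

Let $M^{(L)}=\sum_{k\le L}b_k\alpha^{-k-1}q_k^{\alpha\gamma}(K_S)$, and define $M'^{(L)}$ from $S'$ in the same way. By Lemma A.1 and (F2), $\|M-M^{(L)}\|_F/\sqrt n\to0$ in probability as $n\to\infty$ and then $L\to\infty$. By Lemma A.2(b),(d),
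$$\Big\|\mathbb E[M^{(L)}\mid X]-\sum_{k\le L}b_kq_k^\gamma(K)\Big\|_F=o_P(\sqrt n).$$
The polynomials on the right converge to $f_\theta$ in $L^2(\nu_\gamma)$. By independence of $S$ and $S'$, it follows that $\mathbb E[\langle M^{(L)},M'^{(L)}\rangle\mid X]\to\mathcal I$ in the same iterated limit.

The matrix $M^{(L)}$ is a fixed polynomial in $K$ and the coordinate projection onto $S$. Exchanging one element of $S$ changes it by a matrix of bounded rank, with norm bounded in terms of $L$ and $\|K\|$. This changes $\langle M^{(L)},M'^{(L)}\rangle$ by at most $C(L,\|K\|)/n$. Revealing the elements of $S$ and $S'$ one at a time gives a martingale with at most $2n$ increments of this size. The conditional variance given $X$ is thus $O_P(1/n)$, which proves the claim.

**Step 2: the minibatch noise is Gaussian given the data.** Let $V_S=(D_S(\theta)-\ell'(\theta))/\sqrt n$. Given $(X,S,S')$, both $V_S$ and $V_S-V_{S'}$ are centred Gaussian quadratic forms. By (F3) and Step 1, their variances tend to $v$ and $2v$, where $v=\mathcal J_\alpha-\mathcal I$. In particular $\mathcal J_\alpha\ge\mathcal I$. By continuity this holds on all of $\Theta$, so $0<h<2$ there.

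For standard Gaussian $e$ and symmetric $N$ of small norm,
$$\log\mathbb E\exp\{i(e^\top Ne-\operatorname{tr}N)\}=-\operatorname{tr}N^2+O(\|N\|\operatorname{tr}N^2).$$
Our two forms have $\|N\|=O_P(n^{-1/2})$, so both are asymptotically normal. Hence, for each real $\omega$,
$$\begin{aligned}\mathbb E\big|\mathbb E[e^{i\omega V_S}\mid Z]-e^{-\omega^2v/2}\big|^2={}&\mathbb Ee^{i\omega(V_S-V_{S'})}-2e^{-\omega^2v/2}\operatorname{Re}\mathbb Ee^{i\omega V_S}\\&+e^{-\omega^2v}\ \longrightarrow\ 0.\end{aligned}$$
The conditional law of $V_S$ given $Z$ therefore converges weakly in probability to $N(0,v)$.

**Step 3: the limiting kernel.** Represent the state $t$ by $u=\sqrt n(t-\theta)-\Lambda/\mathcal I$. By Lemma B.1,
$$D_S(t)/\sqrt n=V_S-\mathcal Iu+o_P(1),$$
uniformly on $|u|\le R$ for each fixed $R$. Before projection onto $\Theta$, the next state is
$$u'=(1-h)u+hV_S/\mathcal I+o_P(1)+(\sigma+o_P(1))\xi,$$
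where the error terms do not depend on $\xi$. The projection acts with vanishing probability.

Convolution with the Gaussian term turns the weak convergence of Step 2 into convergence in total variation. Since $h^2v/\mathcal I^2+\sigma^2=(2h-h^2)/\mathcal I$, we obtain, in probability,
$$\sup_{|u|\le R}\|P_Z(u,\cdot)-P_\infty(u,\cdot)\|_{\rm TV}\to0,\tag{D.1}$$
where
$$P_\infty(u,\cdot)=N\Big((1-h)u,\ \frac{2h-h^2}{\mathcal I}\Big).$$
This is the autoregression in the theorem. Its stationary law is $N(0,1/\mathcal I)$.

**Step 4: tightness.** Let $d(t)=\sqrt n|t-\theta|$, and fix $\varrho$ with $\max_\Theta|1-h|<\varrho<1$. Projection onto $\Theta$ does not increase $d$. By Lemma B.1, the next state $t'$ satisfies
$$d(t')\le\varrho\,d(t)+C|D_S(\theta)|/\sqrt n+C|\xi|$$
for every $t\in\Theta$, provided that $\eta$ is below a fixed constant. The exceptional event has probability $O(1/n)$, and $d\le C\sqrt n$ always. Hence $P_Zd\le\varrho d+B_Z$ on $\Theta$, where $\mathbb EB_Z=O(1)$. Stationarity gives
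$$\mu_Z(d)\le B_Z/(1-\varrho)=O_P(1).$$

**Step 5: conclusion.** Work in the coordinate $u$. By Step 4 and (D.1),
$$e_n:=\int\|P_Z(u,\cdot)-P_\infty(u,\cdot)\|_{\rm TV}\,\mu_Z(du)\to0$$
in probability. Stationarity gives $\|\mu_Z-\mu_ZP_\infty^j\|_{\rm TV}\le je_n$. As $j\to\infty$, $P_\infty^j(u,\cdot)$ tends to $N(0,1/\mathcal I)$ in total variation, uniformly for bounded $u$. Letting $n\to\infty$ and then $j\to\infty$, tightness yields
$$\|\mu_Z-N(0,1/\mathcal I)\|_{\rm TV}\to0$$
in probability. By Lemma B.2, $\varepsilon\to0$.

Finally, the law of $(u_0,\dots,u_j)$ given $Z$ is within $je_n+\|\mu_Z-N(0,1/\mathcal I)\|_{\rm TV}$ of the stationary autoregression. By Lemma B.2, the posterior median has coordinate $u=o_P(1)$, so centring at $\hat\theta$ does not change the limit. ∎
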